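# The price of polynomial time in distributed eigenspace estimation with arbitrary node failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $m$ nodes each hold $n$ samples in $\mathbb R^d$ and a fraction $\alpha$ of them respond arbitrarily. We determine how accurately the principal $r$-dimensional eigenspace can be estimated in the spectral norm. For Gaussian data with normalized inverse eigengap $\kappa$ and $n\gtrsim\kappa^2(d+\log m)$, the minimax error is $\frac{\kappa}{\sqrt n}(\sqrt{d/m}+\alpha)$ up to a logarithm, whatever the rank. In polynomial time the error acquires one further term, $\frac{\kappa}{\sqrt n}\sqrt\alpha\,(dr/m)^{1/4}$. We attain this rate, up to a logarithm, with one round of communication. Assuming the hypergraphic planted clique conjecture, no polynomial-time estimator improves on it by a power of $d$, even with unlimited communication.

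## 1 Problem overview and background

In one-shot distributed PCA, each node computes the $r$ leading eigenvectors of its sample covariance matrix and sends them to a server. Charisopoulos and Damle [1] asked what the server can do when $\alpha m$ of these responses are replaced by arbitrary matrices with orthonormal columns. For $\kappa\asymp1$ and effective rank $r_\star$, the leading terms of their spectral-norm error bound are, up to logarithms,

$$\sqrt{\frac{r r_\star}{mn}}+\sqrt\alpha\Big(\frac{r r_\star}{mn}\Big)^{1/4}.$$

Without failures the error is $\sqrt{r_\star/(mn)}$, which does not involve $r$, and they suggested that the rank factors come from their proof. We show that the answer depends on the computational power of the server. Define

$$\varepsilon_{\sf stat}:=\frac{\kappa}{\sqrt n}\Big(\sqrt{\frac dm}+\alpha\Big),\qquad \varepsilon_{\sf poly}:=\varepsilon_{\sf stat}+\frac{\kappa}{\sqrt n}\sqrt\alpha\Big(\frac{dr}{m}\Big)^{1/4}.$$

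For Gaussian data we prove three statements.

**Statistical rate:** The minimax error is $\varepsilon_{\sf stat}$ up to a factor $\sqrt{\log(1/\alpha)}$. An exponential-time server attains it from the local eigenvectors (Proposition 1).

**Polynomial-time rate:** A deterministic one-round algorithm attains $\varepsilon_{\sf poly}$ up to a logarithm (Theorem 2). The local eigenvectors suffice if $m\le dr$ or if the covariance is spiked. In the remaining case the nodes send their sample covariance matrices.

**Computational barrier:** Under the hypergraphic planted clique conjecture, $\varepsilon_{\sf poly}$ cannot be improved by any power of $d$ in polynomial time (Theorem 3). This holds even if the server sees all the data and the faulty nodes merely sample from different Gaussians.

The extra term in $\varepsilon_{\sf poly}$ is $r^{1/4}$ times the geometric mean of the two terms in $\varepsilon_{\sf stat}$. Polynomial time therefore costs a factor $r^{1/4}$ when $m\asymp d/\alpha^2$, and it never costs more. Reaching the error floor $\alpha\kappa/\sqrt n$ takes about $d/\alpha^2$ nodes statistically and about $rd/\alpha^2$ nodes efficiently.

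### 1.1 Related work

**Distributed eigenspace estimation.** Without failures, one can average the local projectors [3] or the aligned local eigenvectors [2]. We use the observation of [3] that symmetry of the distribution removes the bias of the averaged projector. With failures, [1] combines alignment with a filter, and Singh and Vaswani [4] use a median of subspaces.

Liu and Weng [5] study a multi-task version in the Frobenius norm. Their convex estimator has a contamination term of order $\alpha\kappa\sqrt{rd/n}$. They remove the dependence of this term on $d$ by maximizing a matrix depth, for which we know no polynomial-time algorithm. They also prove a lower bound of order $\alpha\kappa/\sqrt n$. Euclidean robust mean estimators [6] treat a response as a vector with $dr$ coordinates, so their guarantees contain $\kappa\sqrt{dr/(mn)}$. To our knowledge, neither the upper bound $\varepsilon_{\sf poly}$ nor a computational lower bound was available for this problem.

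**Robust estimation.** Our reweighting loop resembles that of Dalalyan and Minasyan [8], and its finer analysis adapts the stability argument in [6]. Proposition 1 is an application of resilience [7]. The certificate in Lemma 2 is a rectangular version of one used for tensor PCA by Hopkins, Shi and Steurer [9]. Sum-of-squares methods were applied to heavy-tailed covariance estimation in the spectral norm in [10].

**Computational lower bounds.** The expression $\sqrt\alpha(D/m)^{1/4}$, with $D$ the ambient dimension, appears in robust mean testing [13] and in evidence of hardness for robust empirical mean estimation [14]. With $D=d^2$ it appears in a low-degree lower bound for robust covariance estimation [12]. These works corrupt individual samples and have no rank parameter. Our reduction uses Gaussianization as in Ma and Wu [17], and a sparse random mixing matrix in the spirit of the Bernoulli rotations of Brennan and Bresler [18].

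### 1.2 Notation

We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\mathbb O_{d,r}$ for the $d\times r$ matrices with orthonormal columns. The subspace distance is

$$\operatorname{dist}(U,V)=\|(I-VV^\top)U\|=\|UU^\top-VV^\top\|.$$

For a projector $P$, set $P^\perp=I-P$. We abbreviate $\frac1m\sum_{i=1}^m$ to $\operatorname{avg}$, and vectorize matrices so that $a^\top Xb=\langle\operatorname{vec}X,a\otimes b\rangle$. The constants $c,C$ and those hidden in $\lesssim$ are absolute unless indicated otherwise. Running times count real arithmetic operations and Gaussian draws.

## 2 Robust distributed eigenspace estimation

Let $A$ be a symmetric $d\times d$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and principal eigenvector matrix $V\in\mathbb O_{d,r}$. Node $i$ holds a symmetric matrix $A_i$ with principal eigenvector matrix $V_i$. Put $P=VV^\top$ and $P_i=V_iV_i^\top$. We use the assumptions of [1] and let the faulty set depend on the data.

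**Assumption 1 (Corruption model).** An adversary sees all the data and replaces the responses of at most $\alpha m$ nodes, where $\alpha\le1/12$ is known. The server receives $\widehat V_1,\dots,\widehat V_m\in\mathbb O_{d,r}$, with $\widehat V_i=V_i$ on the set $\mathcal I$ of untouched nodes.

**Assumption 2 (Gap and approximation).** We have $\delta:=\lambda_r-\lambda_{r+1}>0$, and $\|A_i-A\|\le\delta/8$ for $i\in\mathcal I$.

By the Davis–Kahan theorem, $\operatorname{dist}(V_i,V)\le1/7$ for $i\in\mathcal I$. The normalized inverse eigengap is $\kappa=\|A\|/\delta$.

Spectral-norm error is governed by the variances of the scalars $a^\top X_ib$ for unit vectors $a,b$. The filter of [1] bounds these through $\|\sum_iX_iX_i^\top\|$, which can lose a factor $r$. We use a tighter relaxation.

Let $\mathcal E$ be the set of linear functionals $\tilde{\mathbb E}$ on quartic forms in $(a,b)\in\mathbb R^d\times\mathbb R^d$ such that

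$$\tilde{\mathbb E}\,h^2\ge0\ \text{ for every quadratic form }h,\qquad \tilde{\mathbb E}|a|^4\le1,\qquad\tilde{\mathbb E}|b|^4\le1.$$

For a family $X=(X_i)$ of $d\times d$ matrices and weights $w_i\ge0$, define the **certified variance**

$$\nu_w(X)^2:=\max_{\tilde{\mathbb E}\in\mathcal E}\ \sum_iw_i\,\tilde{\mathbb E}(a^\top X_ib)^2.$$

We omit the subscript when every $w_i$ equals $1/m$. Let $\Delta_\alpha$ be the set of probability vectors with all entries at most $1/((1-\alpha)m)$.

> **Algorithm 1: Reweighted subspace iteration**
>
> **Input:** responses $\widehat V_i$, corruption level $\alpha$, tolerance $\zeta\in(0,1)$.
>
> 1. Let $U_0$ be the response at the center of the smallest $\operatorname{dist}$-ball that contains more than $m/2$ responses.
> 2. For $t=0,\dots,T-1$, where $T=\lceil7\log(1/\zeta)\rceil$:
>    - Set $Q=U_tU_t^\top$ and $X_i=Q^\perp\widehat V_i\widehat V_i^\top Q$.
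>    - Find $w\in\Delta_\alpha$ that minimizes $\nu_w(X)^2$ to within $\zeta^2$.
>    - Let $U_{t+1}$ be an orthonormal basis for the columns of $U_t+\sum_iw_iX_iU_t$.
> 3. Return $U_T$.

The minimization is a semidefinite program, so the running time is polynomial in $d$, $m$ and $\log(1/\zeta)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $u$ be the uniform distribution on $\mathcal I$, and put $\bar P=\sum_iu_iP_i$ and $\sigma=\nu_u\big((P_i-\bar P)_i\big)$. Then*

$$\operatorname{dist}(U_T,V)\lesssim\underbrace{\|P^\perp\bar PP\|}_{E_{\sf clean}}+\underbrace{\sigma\sqrt\alpha}_{E_{\sf robust}}+\zeta.$$

By Lemma 3 in the appendix,

$$E_{\sf clean}\lesssim\frac1\delta\Big\|\sum_iu_iA_i-A\Big\|+\frac1{\delta^2}\sum_iu_i\|A_i-A\|^2.$$

By Lemma 1(b) below, $\sigma^2\le\|\bar P-\bar P^2\|\le\|\bar P-P\|$. Theorem 1 thus recovers the bound obtained by combining the two displays of [1, Theorem 1]. For random data, $\sigma$ is much smaller than this estimate.

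### 2.1 The certified variance

**Lemma 1.** *The following hold.*

*(a) For fixed $\tilde{\mathbb E}\in\mathcal E$, the map $X\mapsto(\sum_iw_i\tilde{\mathbb E}(a^\top X_ib)^2)^{1/2}$ is a seminorm that is nondecreasing in each $w_i$. So is $\nu_w$.*

*(b) For unit vectors $a,b$, we have $\sum_iw_i(a^\top X_ib)^2\le\nu_w(X)^2\le\|\sum_iw_iX_iX_i^\top\|$.*

*(c) We have $\nu_w(X^\top)=\nu_w(X)$, and $\nu_w(BXB')\le\|B\|\|B'\|\nu_w(X)$ for fixed matrices $B,B'$.*

*(d) For every matrix $D$ and every $\tilde{\mathbb E}\in\mathcal E$, we have $|\tilde{\mathbb E}(a\otimes b)^\top D(a\otimes b)|\le\|D\|$.*

*Proof.* The matrix $\tilde{\mathbb E}(a\otimes b)(a\otimes b)^\top$ is positive semidefinite. Its trace $\tilde{\mathbb E}|a|^2|b|^2$ is at most $1$, because $\tilde{\mathbb E}(|a|^2-|b|^2)^2\ge0$. This gives (a) and (d).

Evaluation at a pair of unit vectors belongs to $\mathcal E$, which gives the lower bound in (b). By Lagrange's identity, $|X_i^\top a|^2|b|^2-(a^\top X_ib)^2$ is a sum of squares. The upper bound then follows from (d).

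For (c), note that $\mathcal E$ is invariant under exchanging $a$ and $b$. If $\|B\|\le1$, then

$$|a|^4-|B^\top a|^4=(|a|^2-|B^\top a|^2)(|a|^2+|B^\top a|^2)$$

is a sum of squares. Hence $\mathcal E$ is closed under the substitution $a\mapsto B^\top a$, and likewise for $b$. ∎

### 2.2 The certified variance of random matrices

Fix a failure probability $p\in(0,1/2)$ and set $L=\log(2md/p)$. The next lemma is the source of the exponent $1/4$.

**Lemma 2.** *Let $Z_1,\dots,Z_m$ be i.i.d. $d\times d$ matrices with $\|Z_i\|\le R$ and $\|\mathbb EZ_iZ_i^\top\|\le v^2$. With probability at least $1-e^{-4L}$, every $\tilde{\mathbb E}\in\mathcal E$ satisfies*

$$\Big|\tilde{\mathbb E}\big[\operatorname{avg}(a^\top Z_ib)^2-\mathbb E(a^\top Z_1b)^2\big]\Big|\lesssim vR\sqrt{\frac Lm}+\frac{R^2L}{m}.$$

*Proof.* Put $F_i=Z_i\otimes Z_i^\top$, so that $(a^\top Z_ib)^2=(a\otimes b)^\top F_i(b\otimes a)$. The vector $b\otimes a$ is a permutation of $a\otimes b$. By Lemma 1(d), the left side is therefore at most $\|\operatorname{avg}F_i-\mathbb EF_1\|$. We have $\|F_i\|\le R^2$ and

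$$F_iF_i^\top\preceq R^2\,Z_iZ_i^\top\otimes I,\qquad F_i^\top F_i\preceq R^2\,I\otimes Z_iZ_i^\top.$$

The matrix Bernstein inequality (Appendix A) completes the proof. ∎

The transpose in $F_i$ matters. It lets the smaller of $\mathbb EZ_iZ_i^\top$ and $\mathbb EZ_i^\top Z_i$ control both variance parameters.

### 2.3 Proof of Theorem 1

Some response has all the good responses within distance $2/7$. The ball chosen in step 1 therefore has radius at most $2/7$, and it contains a good response. Thus $\operatorname{dist}(U_0,V)\le3/7$. This is the Nemirovski–Yudin reference estimator used in [1].

Consider an iterate $U$ with $e:=\operatorname{dist}(U,V)\le3/7$, and let $e_+$ be the error of the next iterate. Put

$$W=\sum_iw_iX_i,\qquad\mu=Q^\perp\bar PQ,\qquad\beta=\|P^\perp\bar PP\|.$$

Since $U^\top WU=0$, all singular values of $U+WU$ are at least $1$. Also, $P^\perp(U+Q^\perp PU)=P^\perp U\,(U^\top P^\perp U)$ has norm $e^3$. Therefore

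$$e_+\le\|P^\perp(U+WU)\|\le e^3+\|W-Q^\perp PQ\|.$$

With respect to $P$, the diagonal blocks of $\bar P-P$ have norm at most $1/49$, and the off-diagonal part has norm $\beta$. Since $\|Q^\perp P\|=\|P^\perp Q\|=e$, we get $\|\mu-Q^\perp PQ\|\le\frac2{49}e+\beta$. Consequently

$$e_+\le e^3+\tfrac2{49}e+\beta+\|W-\mu\|,\qquad\|\mu\|\le\tfrac{51}{49}e+\beta.\tag{1}$$

Both $w$ and $u$ lie in $\Delta_\alpha$, so their total variation distance $\tau$ is at most $\alpha/(1-\alpha)\le1/11$. Apply Cauchy–Schwarz to the positive and negative parts of $w-u$. With Lemma 1, this gives

$$\|W-\mu\|=\Big\|\sum_i(w_i-u_i)X_i\Big\|\le\sqrt\tau\big(\nu_w(X)+\nu_u(X)\big)\le\sqrt\tau\,(2\sigma+2\|\mu\|+\zeta).$$

Since $\frac9{49}+\frac2{49}+\frac2{\sqrt{11}}\cdot\frac{51}{49}<0.86$, we obtain

$$e_+\le0.86\,e+\xi,\qquad\xi:=2\beta+3\sigma\sqrt\alpha+\zeta.$$

If $\xi>0.06$, the theorem is trivial because $\operatorname{dist}\le1$. Otherwise $e\le3/7$ persists, and $\operatorname{dist}(U_T,V)\le0.86^T+\xi/0.14\lesssim\xi$. ∎

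## 3 Robust distributed PCA

**Assumption 3 (Subgaussian data).** Each $A_i$ is the empirical second moment matrix of $n$ independent copies of a centered vector $x$ with covariance $A$, independently across nodes. For all $a$, we have $\|a^\top x\|_{\psi_2}\lesssim(a^\top Aa)^{1/2}$.

Let $r_\star$ be an upper bound on $\operatorname{Tr}(A)/\|A\|$; the choice $r_\star=d$ is always valid. Define

$$\psi:=L\Big(\sqrt{\frac{r_\star}m}+\alpha+\sqrt\alpha\Big(\frac{rr_\star}m\Big)^{1/4}\Big),\qquad\gamma:=\alpha L+L^{3/2}\sqrt{\frac{rr_\star}m}.$$

**Theorem 2.** *Let Assumptions 1 and 3 hold, let $n\ge C\kappa^2(r_\star+L)$, and set $\zeta=1/(mn)$. Each of the following holds with probability at least $1-p$.*

1. *Algorithm 1 satisfies*
$$\operatorname{dist}(U_T,V)\lesssim\frac\kappa{\sqrt n}(\psi+\sqrt\alpha)+\frac{\kappa^2(r_\star+L)}n.$$
2. *For Gaussian data, the last term can be dropped.*
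3. *For Gaussian data with spiked covariance $A=\lambda_1P+\lambda_dP^\perp$, Algorithm 1 satisfies $\operatorname{dist}(U_T,V)\lesssim\kappa\psi/\sqrt n$.*
4. *For Gaussian data with any covariance, suppose the nodes send the matrices $A_i$, and faulty nodes send arbitrary symmetric matrices. Then a deterministic polynomial-time server that knows $r_\star$ attains error $\lesssim\kappa\psi/\sqrt n$.*

When $m\le rr_\star$, the term $\sqrt\alpha$ in parts 1 and 2 is absorbed by $\psi$. Compared with the bound of [1] quoted in Section 1, part 1 improves the sampling term by $\sqrt r$ and the fourth-root term by $n^{1/4}$.

For part 4, the server runs Algorithm 1 on the principal eigenvectors of the responses if $\gamma$ exceeds a small constant $c_0$. Otherwise it runs Algorithm 2, which subtracts each node's own estimate of its variance.

> **Algorithm 2: Reweighting with variance correction**
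>
> **Input:** symmetric responses $\widehat A_i$, corruption level $\alpha$, tolerance $\zeta$.
>
> 1. Let $M_0$ be the response at the center of the smallest spectral-norm ball that contains at least $(1-\alpha)m$ responses. Replace every response outside that ball by $M_0$.
> 2. For $t=0,\dots,T-1$, with $T$ as in Algorithm 1:
>    - Let $Q$ be the principal rank-$r$ projector of $M_t$.
>    - Find $w\in\Delta_{2\alpha}$ that minimizes, to within $\zeta^2\|M_0\|^2$,
> $$\max_{\tilde{\mathbb E}\in\mathcal E}\sum_iw_i\tilde{\mathbb E}\Big[(a^\top Q^\perp\widehat A_iQb)^2-\tfrac1n(a^\top Q^\perp\widehat A_iQ^\perp a)(b^\top Q\widehat A_iQb)\Big].$$
>    - Set $M_{t+1}=\sum_iw_i\widehat A_i$.
> 3. Return the principal eigenvector matrix of $M_T$.

### 3.1 The statistical rate

In the rest of this section, $r\le d/2$, and $\kappa\ge2$ is a parameter. Say that an estimator has **accuracy** $\varepsilon$ if its error is at most $\varepsilon$ with probability at least $0.9$. This must hold for every centered Gaussian with normalized inverse eigengap at most $2\kappa$, and for every adversary controlling at most $\alpha m$ nodes.

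In our lower bounds, the estimator receives all $mn$ samples and the adversary only replaces the samples of its nodes. These bounds therefore apply to every protocol, with any number of rounds.

**Proposition 1.** *Let $n\ge C\kappa^2(d+\log m)$. Some estimator that uses only $\widehat V_1,\dots,\widehat V_m$ has accuracy*

$$\varepsilon\lesssim\frac\kappa{\sqrt n}\Big(\sqrt{\frac dm}+\alpha\sqrt{\log(1/\alpha)}\Big).$$

*Conversely, any attainable accuracy satisfies $\varepsilon\gtrsim\varepsilon_{\sf stat}$.*

### 3.2 The computational barrier

Let $\mathcal G_\ell(N)$ be the random $\ell$-uniform hypergraph on $N$ vertices with edge probability $1/2$. Let $\mathcal G_\ell(N,k)$ be the same model with a clique planted on $k$ uniformly random vertices.

**Conjecture (Hypergraphic planted clique [15, 16]).** Fix $\ell\ge3$ and $c>0$, and let $k\le N^{1/2-c}$. For every randomized polynomial-time test between $\mathcal G_\ell(N)$ and $\mathcal G_\ell(N,k)$, the sum of the two error probabilities has limit inferior at least $1/2$.

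**Theorem 3.** *Assume this conjecture. Let $m,r,n,\kappa,\alpha$ be efficiently computable functions of $d$ such that, for constants $x,y>0$,*

$$m=d^{x+o(1)},\qquad r=d^{y+o(1)},\qquad\kappa^2d\le n\le d^{O(1)},\qquad m^{-1/2}\le\alpha\le\tfrac1{12}.$$

*Then for every constant $\eta>0$, no randomized polynomial-time estimator has accuracy*

$$d^{-\eta}\,\frac\kappa{\sqrt n}\sqrt\alpha\Big(\frac{dr}m\Big)^{1/4}\tag{2}$$

*for all large $d$.*

The condition on $\alpha$ loses nothing. If $\alpha<m^{-1/2}$, then $\sqrt\alpha(dr/m)^{1/4}\le\sqrt{d/m}$, and Proposition 1 already supplies the lower bound. Together, the three results identify $\varepsilon_{\sf poly}$ as the polynomial-time rate up to subpolynomial factors.

The proof folds the hypergraph into $m$ Gaussian matrices, a few of which carry a common rank-one signal. A centered sparse random matrix then mixes them. Each row of the sparse matrix that misses the planted indices receives exactly the same multiple of the signal, contributed by the centering. These rows become the good nodes. Finally, each matrix is converted into $n$ samples whose principal eigenspace is tilted by that signal.

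## 4 Discussion

The rank affects robust eigenspace estimation in the spectral norm through computation only. The hard instances are mild: the faulty set is independent of the data, every node holds i.i.d. Gaussian samples, and only one principal angle changes.

The lower bound is conditional, and it matches the upper bound up to $d^{o(1)}$ rather than up to constants. When $m>dr$ and the covariance is not spiked, our polynomial-time bound from eigenvector responses retains a term $\kappa\sqrt{\alpha/n}$. We do not know whether messages of that size can avoid it. We have not tried to optimize the threshold $1/12$ or the cost of the semidefinite programs.

## References

[1] V. Charisopoulos, A. Damle. Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127, 2022.

[2] V. Charisopoulos, A. Benson, A. Damle. Communication-efficient distributed eigenspace estimation. *SIAM J. Math. Data Sci.*, 2021.

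[3] J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.*, 2019.

[4] A. P. Singh, N. Vaswani. Byzantine-resilient federated PCA and low rank column-wise sensing. arXiv:2309.14512.

[5] D. Liu, H. Weng. Robust multi-task learning for principal component analysis. arXiv:2609.20733.

[6] I. Diakonikolas, D. Kane. *Algorithmic High-Dimensional Robust Statistics.* Cambridge University Press, 2023.

[7] J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

[8] A. Dalalyan, A. Minasyan. All-in-one robust estimator of the Gaussian mean. *Ann. Statist.*, 2022.

[9] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. *COLT*, 2015.

[10] Y. Cherapanamjeri, S. Hopkins, T. Kathuria, P. Raghavendra, N. Tripuraneni. Algorithms for heavy-tailed statistics: regression, covariance estimation, and beyond. *STOC*, 2020.

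[11] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

[12] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.

[13] C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan. The full landscape of robust mean testing. *FOCS*, 2023.

[14] S. Chen, J. Ding, M. Majid, W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254.

[15] Y. Luo, A. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. *COLT*, 2020.

[16] A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 2018.

[17] Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. *Ann. Statist.*, 2015.

[18] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

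[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

## Appendix A. Auxiliary results

We use three known facts.

**Matrix Bernstein [19].** Let $F_i$ be i.i.d. matrices with dimensions at most $d^2$. Suppose $\|F_i\|\le B$, and that $\mathbb EF_iF_i^\top$ and $\mathbb EF_i^\top F_i$ have norm at most $v^2$. Then

$$\|\operatorname{avg}F_i-\mathbb EF_1\|\lesssim v\sqrt{L/m}+BL/m,$$

both in expectation and with probability $1-e^{-4L}$. Since the left side is at most $2B$, it is also $\lesssim B\sqrt{L/m}$.

**Covariance concentration [20, Exercise 9.2.5].** Under Assumption 3, with probability at least $1-2e^{-t}$,

$$\|A_i-A\|\lesssim\|A\|\Big(\sqrt{\frac{r_\star+t}n}+\frac{r_\star+t}n\Big).$$

**Certifiable moments [11, Theorem 1.6].** Under Assumption 3, the form $C\|A\|^2|a|^4-\mathbb E(a^\top x)^4$ is a sum of squares.

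Define the events

$$\mathcal A_i:=\Big\{\|A_i-A\|\le C_1\|A\|\sqrt{(r_\star+L)/n}\Big\},$$

with $C_1$ chosen so that each fails with probability at most $e^{-4L}$. Under the hypothesis on $n$ in Theorem 2, the radius in $\mathcal A_i$ is as small a constant multiple of $\delta$ as we wish. Each proof of an upper bound in Theorem 2 uses $m+O(1)$ events of this probability, so its total failure probability is at most $p$.

**Lemma 3 (Linearization).** *Let $E=A_i-A$ satisfy $\|E\|\le\delta/8$. Then*

$$\|P_i-P-\mathcal L(E)-\mathcal L(E)^\top\|\lesssim\|E\|^2/\delta^2,$$

*where $\mathcal L(E)=\int_0^\infty B_t\,EP\,B'_t\,dt$. The matrices $B_t,B'_t$ depend only on $A$ and $t$, and satisfy $\|B_t\|\le1$ and $\|B_t'\|\le e^{-t\delta}$.*

*Proof.* Let $c$ be the midpoint of the eigengap. Let $G_t$ and $G'_t$ be the inverses of $A-(c+\mathrm it)I$ and $A_i-(c+\mathrm it)I$. Then

$$P_i-P=\frac1{2\pi}\int_{\mathbb R}(G'_t-G_t)\,dt,\qquad G_t'-G_t=-G_tEG_t+G_tEG'_tEG_t.$$

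We have $\|G_t\|^2\le(t^2+\delta^2/4)^{-1}$ and $\|G_t'\|\le8/(3\delta)$. So the second term integrates to $O(\|E\|^2/\delta^2)$.

In an eigenbasis of $A$, the first term contributes zero diagonal blocks, and entries $E_{jk}/(\lambda_k-\lambda_j)$ for $k\le r<j$. This has the stated form with $B_t=P^\perp e^{t(A-\lambda_{r+1}I)}$ and $B'_t=Pe^{-t(A-\lambda_{r+1}I)}$. ∎

**Lemma 4 (Gaussian responses).** *Let the data be Gaussian, let $n$ be as in Theorem 2, and condition on $\bigcap_i\mathcal A_i$. Take either*

$$(S_i,s)=(P_i,\ \kappa/\sqrt n)\qquad\text{or}\qquad(S_i,s)=(A_i,\ \|A\|/\sqrt n).$$

*Put $\bar S=\mathbb ES_i$ and $Z_i=S_i-\bar S$. Then the $Z_i$ are i.i.d., $\bar S$ commutes with $P$, and*

$$\|Z_i\|\le R:=Cs\sqrt{r_\star+L},\qquad\|\langle H,Z_i\rangle\|_{\psi_2}\lesssim s\|H\|_F\quad\text{for every }H.$$

*Proof.* Conditioning on a product event preserves independence. The reflection $2P-I$ preserves both the law of the samples and the event $\mathcal A_i$, so it commutes with $\bar S$. The norm bound follows from the definition of $\mathcal A_i$ and the Davis–Kahan theorem.

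Write $A_i=\frac1nA^{1/2}G^\top GA^{1/2}$ with $G$ standard Gaussian. On $\mathcal A_i$ we have $\|GA^{1/2}\|^2\le2n\|A\|$. Hence $G\mapsto A_i$ is $O(\|A\|/\sqrt n)$-Lipschitz on $\mathcal A_i$ in Frobenius norms. By the Frobenius form of the Davis–Kahan theorem, $G\mapsto P_i$ is $O(\kappa/\sqrt n)$-Lipschitz there.

Extend $\langle H,S_i\rangle$ to all $G$ with the same Lipschitz constant. The extension has subgaussian tails by Gaussian concentration. Conditioning on $\mathcal A_i$ at most doubles these tail probabilities, and recentering changes the $\psi_2$ norm by at most a constant factor. ∎

## Appendix B. Omitted proofs

### B.1 Proof of Theorem 2, parts 1 and 2

Work on $\bigcap_i\mathcal A_i$, where Assumption 2 holds. Let $\bar S$ be any matrix commuting with $P$, and put $Z_i=P_i-\bar S$ for all $i\in[m]$. Cauchy–Schwarz over the nodes outside $\mathcal I$ gives

$$\|P^\perp\bar PP\|\le\|\bar P-\bar S\|\lesssim\|\operatorname{avg}Z_i\|+\sqrt\alpha\,\nu(Z).$$

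Lemma 1 gives $\sigma\lesssim\nu(Z)$. By Theorem 1, for every adversary,

$$\operatorname{dist}(U_T,V)\lesssim\|\operatorname{avg}Z_i\|+\sqrt\alpha\,\nu(Z)+\zeta.\tag{3}$$

Put $s=\kappa/\sqrt n$. Call an i.i.d. family $Y$ *regular* if

$$\|Y_i\|\lesssim s\sqrt{r_\star+L},\qquad\|\mathbb EY_iY_i^\top\|\lesssim rs^2,\qquad\max_{\tilde{\mathbb E}\in\mathcal E}\tilde{\mathbb E}\,\mathbb E(a^\top Y_ib)^2\lesssim s^2.$$

Since $r_\star+L\le2r_\star L$, Lemma 2 shows that a regular family satisfies

$$\nu(Y)^2\lesssim s^2\Big(1+L\sqrt{\frac{rr_\star}m}+\frac{L^2r_\star}m\Big),\qquad\text{so}\qquad\sqrt\alpha\,\nu(Y)\lesssim s(\sqrt\alpha+\psi).\tag{4}$$

**Part 1.** Take $\bar S=P$. Let $E_i=A_i-A$ and $Y_i=\delta^{-1}E_iP\,\mathbf 1_{\mathcal A_i}$. For $\tilde{\mathbb E}\in\mathcal E$, certifiability of the fourth moments gives

$$\tilde{\mathbb E}\,\mathbb E(a^\top Y_ib)^2\le\frac{\tilde{\mathbb E}\,\mathbb E(a^\top x)^2(b^\top Px)^2}{n\delta^2}\le\frac{\tilde{\mathbb E}\,\mathbb E[(a^\top x)^4+(b^\top Px)^4]}{2n\delta^2}\lesssim s^2.$$

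Apply this to point evaluations and sum over the $r$ columns $b$ of $V$. This gives $\|\mathbb EY_iY_i^\top\|\lesssim rs^2$, so $Y$ is regular.

Put $h=\kappa^2(r_\star+L)/n$. Lemmas 1 and 3 give

$$\nu(Z)\lesssim\nu(Y)+h,\qquad\|\operatorname{avg}Z_i\|\lesssim\delta^{-1}\|\operatorname{avg}E_i\|+h\lesssim s\psi+h.$$

The last step is covariance concentration for all $mn$ clean samples. Now apply (3) and (4).

**Part 2.** Take $\bar S$ from Lemma 4. Matrix Bernstein gives $\|\operatorname{avg}Z_i\|\lesssim R\sqrt{L/m}\lesssim s\psi$. Write

$$Z_i=Z_iP+K_i^\top+D_i,\qquad K_i=P^\perp Z_iP=P^\perp P_iP,\qquad D_i=P^\perp Z_iP^\perp.$$

By Lemma 1, $\nu(Z)\le2\nu(ZP)+\nu(D)$. It suffices to show that both families are regular.

The first and third conditions follow from Lemma 4 and Lemma 1(d). Summing over the columns of $V$ gives the second condition for $ZP$, and hence $\|\mathbb EK_iK_i^\top\|\lesssim rs^2$. Since $\operatorname{dist}(V_i,V)\le1/7$, we have $P_i\preceq2P_iPP_i$. Therefore

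$$\mathbb ED_i^2\preceq\mathbb E(P^\perp P_iP^\perp)^2\preceq\mathbb EP^\perp P_iP^\perp\preceq2\,\mathbb EK_iK_i^\top,$$

which is the second condition for $D$. ∎

### B.2 Proof of Theorem 2, parts 3 and 4

Note that $\sqrt{\alpha\gamma}\lesssim\psi$. If $\gamma>c_0$, then $\sqrt\alpha\lesssim\psi$, and both parts follow from part 2. So assume $\gamma\le c_0$, with $c_0$ sufficiently small.

We analyze one step of both algorithms together. Use the notation and conditioning of Lemma 4, with $R\ge s$, and put $K_i=P^\perp Z_iP$. Define the correction terms as follows.

- In part 3, take $S_i=P_i$ and $\Pi_i=0$.
- In part 4, rescale so that $\|A\|=1$, and take $S_i=A_i$ and $\Pi_i=-A_i\otimes A_i/n$.

In both cases $\|\Pi_i\|\lesssim s^2$. Set

$$\Gamma_i=\operatorname{vec}K_i(\operatorname{vec}K_i)^\top+(P^\perp\otimes P)\Pi_i(P^\perp\otimes P),\qquad q_i(a,b)=(a\otimes b)^\top\Gamma_i(a\otimes b).$$

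We claim that for some $s_0$ with $0\le s_0\lesssim s$,

$$\|\mathbb E\Gamma_i-s_0^2\,P^\perp\otimes P\|\lesssim s^2/\sqrt m.\tag{5}$$

In part 3, the law of $K_i$ is invariant under separate orthogonal transformations of the ranges of $P$ and $P^\perp$. Its entries in adapted bases are thus uncorrelated with a common variance $s_0^2$, and the left side of (5) vanishes.

In part 4, $Px$ and $P^\perp x$ are independent before conditioning. The two summands of $\Gamma_i$ then have means $\pm\frac1n(P^\perp A)\otimes(PA)$, which cancel. For a unit vector $z$, the variable $z^\top\Gamma_iz$ has $L^2$ norm $O(1/n)$, by Gaussian hypercontractivity and $\mathbb E\|A_i\|^4\lesssim1$. By Cauchy–Schwarz, conditioning on $\mathcal A_i$ moves its mean by $O(e^{-2L}/n)$. So (5) holds with $s_0=0$.

**Lemma 5.** *With probability at least $1-4e^{-4L}$, the following hold.*

*(a) We have $\|\operatorname{avg}K_i\|\lesssim s\psi$ and $\nu(K)\lesssim s$.*

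*(b) Every $\tilde{\mathbb E}\in\mathcal E$ satisfies $\tilde{\mathbb E}\operatorname{avg}q_i\le s_0^2+C\gamma s^2$.*

*(c) For all unit $a\in\operatorname{ran}P^\perp$ and $b\in\operatorname{ran}P$, and all $\omega\in[0,1]^m$ with $\operatorname{avg}(1-\omega_i)\le2\alpha$,*

$$\operatorname{avg}\omega_iq_i(a,b)\ge s_0^2-C\gamma s^2.$$

*Proof.* Matrix Bernstein bounds $\|\operatorname{avg}K_i\|$ and gives $\|\operatorname{avg}\Pi_i-\mathbb E\Pi_1\|\lesssim\gamma s^2$. Lemma 2 applies to $K$ with $v^2\lesssim rs^2$, and its right side is $O(\gamma s^2)$. Together with (5), this proves (a) and (b).

For (c), put $z_i=a^\top K_ib$ and $\Theta=Cs^2L$. Then

$$\operatorname{avg}\omega_iz_i^2\ge\operatorname{avg}\min(z_i^2,\Theta)-2\alpha\Theta.$$

Since $z_i$ is subgaussian, $\mathbb E\min(z_i^2,\Theta)\ge\mathbb Ez_i^2-s^2/m$.

The function $z\mapsto\min(z^2,\Theta)$ is $2\sqrt\Theta$-Lipschitz and bounded by $\Theta$. Let $\epsilon_i$ be independent signs. By symmetrization, contraction and the bounded differences inequality, the empirical mean of $\min(z_i^2,\Theta)$ deviates from its expectation, uniformly in $(a,b)$, by at most

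$$C\sqrt\Theta\;\mathbb E\|\operatorname{avg}\epsilon_iK_i\|+C\Theta\sqrt{L/m}\lesssim s^2L^{3/2}\sqrt{r_\star/m}\le\gamma s^2.$$

The weights $\omega$ change the contribution of the $\Pi_i$ by $O(\alpha s^2)$. Now (5) gives (c). ∎

Let $(\widehat S_i,\widehat\Pi_i)$ agree with $(S_i,\Pi_i)$ on $\mathcal I$, and suppose $\|\widehat\Pi_i\|\lesssim s^2$ for all $i$. For a rank-$r$ projector $Q$, put $X_i=Q^\perp\widehat S_iQ$ and

$$\hat q_i(a,b)=(a^\top X_ib)^2+(Q^\perp a\otimes Qb)^\top\widehat\Pi_i(Q^\perp a\otimes Qb),\qquad\Phi(w)=\max_{\tilde{\mathbb E}\in\mathcal E}\sum_iw_i\tilde{\mathbb E}\hat q_i.$$

Both algorithms minimize a function of this form.

**Lemma 6.** *On the event of Lemma 5, the following holds for every $Q$. Let $e=\|Q-P\|$ and $f=\|Q^\perp\bar SQ\|$, and let $w$ minimize $\Phi$ over $\Delta_\alpha$ to within $O(\zeta^2)$. Then*

$$\Big\|\sum_iw_iX_i-Q^\perp\bar SQ\Big\|\le\frac f5+3eR+C(s\psi+\zeta).$$

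*Proof.* Put $g=f+2eR+\zeta$. For $i\in\mathcal I$ we have $\|X_i-K_i\|\le g$. The correction terms of $\hat q_i$ and $q_i$ are given by matrices that differ by $O(es^2)=O(gs)$ in norm.

*Upper bound on the objective.* Let $u$ be uniform on $\mathcal I$. Since $\tilde{\mathbb E}q_i\ge-Cs^2$ for every $i$, Lemma 5(b) gives $\sum_iu_i\tilde{\mathbb E}q_i\le s_0^2+C\gamma s^2$. Using Lemma 1(a) and $\nu(K)\lesssim s$, we get

$$\Phi(w)\le\Phi(u)+C\zeta^2\le s_0^2+C(\gamma s^2+gs+g^2).\tag{6}$$

*The faulty nodes.* Let $\omega_i=(1-\alpha)mw_i$ on $\mathcal I$ and $\omega_i=0$ elsewhere. These weights are admissible in Lemma 5(c). For unit $a\in\operatorname{ran}Q^\perp$ and $b\in\operatorname{ran}Q$, we have $|P^\perp a|^2|Pb|^2\ge1-2e^2$. Hence

$$\sum_{i\in\mathcal I}w_i\hat q_i(a,b)\ge\sum_{i\in\mathcal I}w_iq_i(a,b)-Cgs\ge s_0^2-C(\gamma s^2+gs).$$

Subtract this from (6). The faulty nodes have total weight at most $2\alpha$, so their correction terms contribute $O(\alpha s^2)$. We obtain

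$$\sum_{i\notin\mathcal I}w_i(a^\top X_ib)^2\lesssim\gamma s^2+gs+g^2.$$

By Cauchy–Schwarz, the AM–GM inequality and $\alpha\le\gamma\le c_0$,

$$\Big\|\sum_{i\notin\mathcal I}w_iX_i\Big\|\le C\sqrt\alpha\,(s\sqrt\gamma+\sqrt{gs}+g)\le\frac g{10}+Cs\sqrt{\alpha\gamma}.$$

*The good nodes.* Lemma 5(b) and (c) give $\operatorname{avg}(1-\omega_i)(a^\top K_ib)^2\lesssim\gamma s^2$ for all unit $a,b$. By Cauchy–Schwarz and Lemma 5(a),

$$\|\operatorname{avg}\omega_iK_i\|\lesssim s\psi+s\sqrt{\alpha\gamma}\lesssim s\psi.$$

Since $\|Q^\perp Z_iQ-K_i\|\le2eR$, it follows that

$$\Big\|\sum_{i\in\mathcal I}w_iX_i-Q^\perp\bar SQ\Big\|\le Cs\psi+2eR+2\alpha f.$$

Adding the two contributions proves the lemma. ∎

**Part 3.** The matrix $\bar S$ is an average of projectors within $1/7$ of $P$, and it commutes with $P$. So (1) holds with $\bar S$ in place of $\bar P$ and with $\beta=0$. In particular, $f\le\frac{51}{49}e$. We may assume $R\le1/100$. For $e\le3/7$, Lemma 6 then gives

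$$e_+\le e/2+C(s\psi+\zeta).$$

Iterate as in Section 2.3.

**Part 4.** Here $s=1/\sqrt n$, $\delta=1/\kappa$, and $R/\delta$ is at most a small constant. Enlarging the constant in $R$ if necessary, we have $\|\bar S-A\|\le R/2$. Thus $\bar S$ has principal projector $P$ and eigengap at least $\delta-R$.

The ball in step 1 has radius at most $2R$ and contains a good response. After that step, every response lies within $5R$ of $\bar S$, and at most $2\alpha m$ responses differ from the clean ones. Lemmas 5 and 6 therefore apply with $2\alpha$ in place of $\alpha$, and $\|M_t-\bar S\|\le5R$ for all $t$.

Let $Q_t$ be the principal projector of $M_t$, with corresponding quantities $e_t$ and $f_t$. The compression of $\bar S$ to $\operatorname{ran}Q_t$ has eigenvalues at least $\lambda_r(\bar S)-10R$. The residual form of the Davis–Kahan theorem gives $e_t\le2f_t/\delta$.

Since $Q_{t+1}^\perp M_{t+1}Q_{t+1}=0$, Lemma 6 gives

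$$\begin{aligned}f_{t+1}&=\|Q_{t+1}^\perp(M_{t+1}-\bar S)Q_{t+1}\|\\&\le\|Q_t^\perp(M_{t+1}-\bar S)Q_t\|+10R(e_t+e_{t+1})\\&\le\frac{f_t}5+\frac{CR}\delta(f_t+f_{t+1})+C(s\psi+\zeta).\end{aligned}$$

Hence $f_{t+1}\le f_t/2+C(s\psi+\zeta)$. Since $f_0\le5R\le1$, we conclude that $e_T\le2\kappa f_T\lesssim\kappa\psi/\sqrt n$. ∎

### B.3 Proof of Proposition 1

**Upper bound.** Apply Lemma 4 with $S_i=P_i$, $r_\star=d$ and $p=0.01$. For fixed $J\subset[m]$ and unit $a,b$, the sum $\sum_{i\in J}a^\top Z_ib$ has $\psi_2$ norm $O(s\sqrt{|J|})$. Take a union bound over $J$ and over $1/4$-nets of the sphere. With probability at least $0.99$, every nonempty $J$ satisfies

$$\Big\|\sum_{i\in J}Z_i\Big\|\lesssim s\sqrt{|J|\big(d+|J|\log(em/|J|)\big)}.$$

Apply this to $[m]$ and to all sets of size at most $2\alpha m$. Every average of at least $(1-2\alpha)m$ clean projectors then lies within

$$\rho:=Cs\Big(\sqrt{d/m}+\alpha\sqrt{\log(1/\alpha)}\Big)$$

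of $\bar S$.

Let $M_J$ be the average of the received projectors over $J$. Among sets with $|J|\ge(1-\alpha)m$, choose one that minimizes

$$\max\{\|M_{J'}-M_J\|:\ J'\subset J,\ |J'|\ge(1-2\alpha)m\}.$$

The choice $J=\mathcal I$ has value at most $2\rho$. Taking $J'=J\cap\mathcal I$ shows that the minimizer satisfies $\|M_J-\bar S\|\le3\rho$. The matrix $\bar S$ commutes with $P$ and lies within $1/49$ of it. By Davis–Kahan, the principal eigenspace of $M_J$ has error $O(\rho)$.

**Lower bound.** Use the covariances $I+P/(\kappa-1)$, keeping $r-1$ principal directions fixed. If the remaining directions of two such models form an angle $\phi$, the divergence per sample is

$$\mathrm{KL}=\frac{\sin^2\phi}{2\kappa(\kappa-1)}\le\frac{\sin^2\phi}{\kappa^2}.$$

Since $d-r\ge d/2$, there are $e^{\Omega(d)}$ directions whose pairwise angles all have order $c\kappa\sqrt{d/(mn)}$. Fano's inequality gives the first term of $\varepsilon_{\sf stat}$. For bounded $d$, two directions and Le Cam's inequality suffice.

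For the second term, take two models with $\sin\phi=\alpha\kappa/(10\sqrt n)$. By Pinsker's inequality, their data can be coupled to differ at each node with probability at most $\alpha/10$. With probability at least $0.9$, at most $\alpha m$ nodes differ, and the adversary can turn the first data set into the second. This forces $2\varepsilon\ge\sin\phi$. ∎

### B.4 Proof of Theorem 3

Suppose a polynomial-time estimator has the accuracy $\varepsilon$ given in (2). We construct a test for a planted clique.

**Parameters.** Fix an integer $q>(x+3)/\eta$, large enough that

$$\ell_1=\lceil qx\rceil-1,\qquad\ell_2=q-1,\qquad\ell_3=\lceil qy\rceil-1$$

are all at least $2$. Put $\ell=\ell_1+\ell_2+\ell_3$, so that $\ell\le q(x+2)$. Given a large $N$, set $d=N^q$ and $k=\lfloor N^{1/2-1/q}\rfloor$. Constants below may depend on $\ell$. For large $N$,

$$N^{\ell_1}\le m\le N^{\ell_1+2},\qquad N^{\ell_2}\le d-r,\qquad N^{\ell_3}\le r\le N^{\ell_3+2}.$$

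Hence $N^\ell\le mdr\le N^{\ell+5}$, and

$$d^{-(x+3)/q}(mdr)^{1/4}\lesssim k^{\ell/2}\le(mdr)^{1/4}.\tag{7}$$

The input is drawn from $\mathcal G_\ell(\ell N)$ or from $\mathcal G_\ell(\ell N,k)$.

**Step 1: folding.** Split the vertices into $\ell$ fixed parts of size $N$, and keep the hyperedges with one vertex in each part. Group the parts into blocks of $\ell_1$, $\ell_2$ and $\ell_3$. This gives a binary array of format $N^{\ell_1}\times N^{\ell_2}\times N^{\ell_3}$.

Under the null hypothesis, its entries are independent fair bits. Under the alternative, given the clique, the entries equal $1$ on a product set $J_1\times J_2\times J_3$ and are independent fair bits elsewhere. With probability $1-o(1)$, every part contains at least $k/(2\ell)$ clique vertices. In that case

$$k^{\ell_j}\lesssim|J_j|\le k^{\ell_j},\qquad j=1,2,3.$$

**Step 2: Gaussianization.** Let $\mu=1/\log N$, and let $\varphi_t$ be the density of $\mathcal N(t,1)$. Replace each $1$ by a draw from $\varphi_\mu$. Replace each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling from $\varphi_0$.

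A fair bit is mapped to a law whose total variation distance from $\mathcal N(0,1)$ is at most

$$\int(\varphi_\mu-2\varphi_0)_+\le\Pr\big(\mathcal N(\mu,1)>(\log2)/\mu\big)=e^{-\Omega(\log^2N)}.$$

Pad the array with independent standard Gaussians. Up to total variation error $o(1)$, we now hold $m$ matrices of size $(d-r)\times r$,

$$T_j=\mathbf 1\{j\in J_1\}\,H+G_j.$$

The $G_j$ are independent standard Gaussian matrices. Under the null, $H=0$. Under the alternative, $H=\mu\mathbf 1_{J_2}\mathbf 1_{J_3}^\top$.

**Step 3: mixing.** Put $\pi=\alpha/(4k^{\ell_1})$. Draw an $m\times m$ matrix $\Omega$ with independent Bernoulli$(\pi)$ entries, and set

$$O=\frac{\pi\mathbf 1\mathbf 1^\top-\Omega}{\sqrt{\pi m}\,\log m}.$$

Since $\alpha\ge m^{-1/2}$, we have $\pi m\ge N^{\ell_1/q}/4$. The matrix Bernstein inequality for independent summands [19] bounds the norm of the numerator by $C(\sqrt{\pi m\log m}+\log m)$ with probability $1-o(1)$. Then $\|O\|\le1$. On this event, use fresh standard Gaussian matrices $G_j'$ to form

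$$X_i=\sum_jO_{ij}T_j+\sum_j\big[(I-OO^\top)^{1/2}\big]_{ij}G'_j.$$

Given $\Omega$ and the clique, the $X_i$ are independent. Each equals $(O\mathbf 1_{J_1})_iH$ plus a standard Gaussian matrix.

Under the null, call every node good and put $M=0$. Under the alternative, call node $i$ good if row $i$ of $\Omega$ vanishes on $J_1$. Rows fail to be good independently, each with probability at most $\pi|J_1|\le\alpha/4$. Since $\alpha m\to\infty$, at most $\alpha m$ rows fail, with probability $1-o(1)$.

All good nodes have the same mean, namely the rank-one matrix

$$M=\frac{\pi|J_1|}{\sqrt{\pi m}\,\log m}\,H,\qquad\|M\|\asymp\sqrt{\frac\alpha m}\;\frac{k^{\ell/2}}{\log m\,\log N}.\tag{8}$$

**Step 4: generating samples.** Let $\lambda=\kappa/(\kappa-1)\in(1,2]$. For each node, draw $Y_i\in\mathbb R^{n\times r}$ with independent $\mathcal N(0,\lambda)$ entries, and put $F_i=Y_i/(3\sqrt n)$. Since $n\ge8r$, all the $F_i$ have norm at most $1$ with probability $1-me^{-\Omega(n)}$.

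With fresh standard Gaussian matrices $G_i''$, set

$$Y_i'=F_iX_i^\top+(I-F_iF_i^\top)^{1/2}G''_i,$$

and give node $i$ the $n$ rows of $[\,Y_i\ \ Y_i'\,]$.

Put $B=M/(3\sqrt n)$. At a good node, given $Y_i$, the matrix $Y_i'$ equals $Y_iB^\top$ plus a standard Gaussian matrix. Up to total variation error $o(1)$ over all nodes, the good nodes therefore hold i.i.d. samples from $\mathcal N(0,A_B)$, where

$$A_B=\begin{pmatrix}\lambda I_r&\lambda B^\top\\ \lambda B&I_{d-r}+\lambda BB^\top\end{pmatrix}.$$

The other nodes hold Gaussian samples of the same form, with different multiples of $H$.

**Step 5: the test.** Under the null, $B=0$. The principal eigenvector matrix $V_0$ consists of the first $r$ coordinate vectors, and the normalized inverse eigengap is $\kappa$.

Under the alternative, put $\beta=\|B\|$. By (7), (8) and $n\ge\kappa^2d$, we have $\kappa\beta\lesssim m^{-1/4}=o(1)$. Weyl's inequality shows that $A_B$ has normalized inverse eigengap $(1+o(1))\kappa$, so the estimator's guarantee applies.

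Since $B$ has rank one, $A_B$ differs from $A_0$ only on a two-dimensional invariant subspace. On that subspace it equals

$$\begin{pmatrix}\lambda&\lambda\beta\\\lambda\beta&1+\lambda\beta^2\end{pmatrix}.$$

Its principal eigenspace $V_B$ is obtained by rotating one direction of $V_0$ through an angle $\phi$ with

$$\tan2\phi=\frac{2\kappa\beta}{1-\kappa\beta^2}.$$

By (7) and (8),

$$\operatorname{dist}(V_B,V_0)=(1+o(1))\,\kappa\beta\gtrsim\frac{d^{-(x+3)/q}}{\log m\,\log N}\cdot\frac\kappa{\sqrt n}\sqrt\alpha\Big(\frac{dr}m\Big)^{1/4}.$$

By the choice of $q$, this exceeds $2\varepsilon$ for large $N$.

Run the estimator on the generated samples, and report a clique exactly when its output is farther than $\varepsilon$ from $V_0$. If a norm condition in Step 3 or Step 4 fails, answer arbitrarily. This test runs in time polynomial in $N$, and each of its error probabilities is at most $0.1+o(1)$. That contradicts the conjecture. ∎
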